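# Asymptotically Optimal Distributed Age-Based Scheduling of Many Control Loops over a Lossy Multi-hop Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ LQG loops whose measurements share a line of $L$ independent erasure hops, each carrying one uncoded packet per slot. Among age-based schedules, meaning those independent of the plant noise, we determine the optimal cost as $N\to\infty$. Plants and hops may be heterogeneous. We assume that $L=O(N)$, that success probabilities are bounded below, and that the plants evolve on a time scale of $N$ slots. The optimum awards each priority level to the loop with the largest value of information at that level's latency. A static-priority rule with one-bit hop acknowledgments attains it. A central scheduler that knows all future erasures is asymptotically no better.

For identical loops we solve this clairvoyant problem exactly for all $N$ and $L$: the sorted ages are last-passage percolation times. For identical hops with success probability $q=1-p$ and $\log N\ll L=O(N)$, the minimum mean age is $\big(L+N/2+(\tfrac43+o(1))\sqrt{pNL}\big)/q$. The square-root term is absent when capacity is imposed only on average. For identical scalar integrators with event-triggered sampling, a linear predictor, and delivery times that do not depend on later noise, the minimum normalized error obeys the same law to leading order, with $N/3$ in place of $N$.

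**Index Terms.** Value of information, multi-loop multi-hop control, age of information, last-passage percolation.

## I. Introduction

Process plants, pipelines and power lines often connect many sensors to their controllers through one chain of relays. The quality of control then depends on how often each loop is served and on how long its packets travel. These quantities conflict, because every additional packet can delay others at every hop.

Ugo Abara and Hirche [1] asked how to schedule $N$ loops on a common line of $L$ hops using local information. They treat lossless hops and constrain the expected number of transmissions. One price per hop then separates the loops, and they derive a value-of-information (VoI) rule, which they compare with transmitting in every slot. They note that hard constraints create contention between loops, and they leave optimal scheduling open.

This article treats contention directly: a hop carries one packet per slot and may lose it. The loops still separate in the limit, but the price now depends on latency. A long lossy line supplies a limited rate of fast deliveries and a further rate of slower ones. No scheduler can improve on this supply, and static priorities realize all of it. Our general results concern age-based schedules. Event-triggered sampling is treated for integrators.

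### A. Related Work

For one hop, approximately and asymptotically optimal multi-source policies for the age of information (AoI) are known [3], [4], as are sample-path optimal policies for symmetric sources [5]. For many hops and one flow, serving the freshest packet is optimal under exponential transmission times [6].

Less is known for many flows and many hops. Ayan et al. [2] express VoI as a function of age and study a greedy rule on two lossless hops. Tripathi, Talak and Modiano [7] optimize over stationary randomized policies and propose centralized heuristics for general networks. We know of no earlier matching bounds when both the number of flows and the number of lossy hops grow. Work on information velocity [8], [9] studies how fast a message or stream crosses an erasure line, and [9] uses last-passage percolation to do so.

Our queueing tools are classical. They are the discrete Burke theorem [10], the link between tandem queues and percolation [11]–[13], and the duality between stationary backlog and limit shape [14], [15]. Lemma 2 is a quantitative version of that duality. Multiclass priority tandems appear in [16]. Control-free encoding is due to [17]. The factor three for integrators goes back to [18], and our fourth-moment argument follows the idea of [19].

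### B. Contributions

1. For identical loops, we find the exact optimum over clairvoyant age-based schedules (Theorem 2).
2. For heterogeneous loops under Assumption 1, we characterize the age-based optimum up to $O(N^{-1/9})$ and attain it with a distributed rule (Theorem 3, the main result).
3. For identical hops and $\log N\ll L=O(N)$, we identify the $\sqrt{NL}$ contention term in the mean AoI, with its constant (Theorem 4).
4. For identical hops and integrators with $L=O(N)$, we find the asymptotic event-triggered optimum for a linear predictor and the committed schedules of Section III (Theorem 5).

*Notation.* We write $x_+=\max(x,0)$. The constants $c,C>0$ may change from line to line. They depend only on $\kappa$ of Assumption 1, and in Theorems 4 and 5 also on $q$.

## II. Preliminaries

### A. System Model

For $i=1,\dots,N$, let
$$x^i_{k+1}=A_ix^i_k+B_iu^i_k+w^i_k,\qquad y^i_k=C_ix^i_k+n^i_k .$$
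Initial states and noises are independent centered Gaussians, and $w_k^i$ has covariance $W_i$. The control and filtering Riccati equations have stabilizing solutions, and the Kalman filter starts in steady state. Thus
$$\hat x^i_k=A_i\hat x^i_{k-1}+B_iu^i_{k-1}+\zeta^i_k,$$
with i.i.d. innovations $\zeta_k^i\sim\mathcal N(0,Z_i)$ and error covariance $\Sigma_i$.

### B. Network Model

Hop $j$ joins node $j$ to node $j+1$. Node $1$ collects the sensors' packets, and node $L+1$ hands them to the controllers. A packet sent on hop $j$ in slot $k$ arrives at time $k+1$ if $\gamma_k[j]=1$ and is erased otherwise. The $\gamma_k[j]$, $k\in\mathbb Z$, are independent Bernoulli variables with means $q[j]\in(0,1)$, independent of the plants. Put $q=\min_jq[j]$.

A packet belongs to one loop $i$ and has a stamp $s$. It carries a function of $y^i_{0:s}$ and is available at node $1$ from time $s$. Nodes may store, reorder, repeat or discard packets, and may send blanks. They do not combine packets.

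The *latency* of a packet is its first delivery time minus its stamp. The AoI $\Delta^i_k$ is $k$ minus the latest stamp held by controller $i$. Every controller starts with stamp $0$.

## III. Information Structure

A schedule $\pi$ specifies all sampling and transmission decisions. It may use an independent random seed. Controllers use their own packets and past inputs, and may also know the erasures and the seed.

- A schedule is **age-based** if it is a function of the erasures and the seed. It may be centralized, and it may be *clairvoyant*, that is, depend on future erasures.
- Let $\mathcal F_s$ be generated by all erasures, the seed, and all innovations up to time $s$. For each loop, consider the time at which stamp $s$ becomes the controller's latest stamp, or $\infty$ if it never does. A schedule is **committed** if this time is always $\mathcal F_s$-measurable. This class contains the age-based schedules. It also contains event-triggered sampling followed by first-in-first-out (FIFO) forwarding.
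- A schedule is **distributed** if each sensor decides from its own data, and each hop from its own buffers, local randomness and the past acknowledgments of its own link. Parameters may be computed offline.

## IV. Problem Statement

### A. Control Performance

Let $Q_i\succeq0$ and $R_i\succ0$, and let $S_i$ solve the control Riccati equation. The cost per loop is
$$\mathcal J=\limsup_{T\to\infty}\frac1{NT}\sum_i\mathbb E\Big[x_T^{i\top}S_ix^i_T+\sum_{k<T}\big(x_k^{i\top}Q_ix_k^i+u_k^{i\top}R_iu_k^i\big)\Big].$$

### B. Global Optimization Problem

**Problem 1.** Minimize $\mathcal J$ over controllers and age-based schedules that send at most one packet on each hop in each slot.

## V. Network Estimators and Certainty Equivalence

Define
$$F_i=(R_i+B_i^\top S_iB_i)^{-1}B_i^\top S_iA_i,\qquad \Gamma_i=F_i^\top(R_i+B_i^\top S_iB_i)F_i,$$
$$f_i(a)=\sum_{t=0}^{\lfloor a\rfloor-1}\operatorname{tr}\big(\Gamma_iA_i^tZ_i(A_i^t)^\top\big),\qquad a\ge0 .$$
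Each $f_i$ is nonnegative and nondecreasing. With $s=k-\Delta_k^i$, the linear predictor is
$$\hat x^i_{k|s}=A_i^{k-s}\hat x^i_s+\sum_{t=s}^{k-1}A_i^{k-1-t}B_iu^i_t .$$
The following reduction is standard; see [17].

**Theorem 1.** For every age-based schedule, $u_k^i=-F_i\hat x^i_{k|s}$ is optimal and can be implemented without the sensors knowing the inputs. Its cost is $\mathcal J_0+J(\pi)$, where $\mathcal J_0=\frac1N\sum_i\operatorname{tr}(S_iW_i+\Gamma_i\Sigma_i)$ and
$$J(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_i\sum_{k<T}\mathbb Ef_i(\Delta^i_k).$$

*Proof.* Drop the index $i$. Completing squares leaves the stage cost $\operatorname{tr}(SW)+\mathbb E\|u_k+Fx_k\|^2_{R+B^\top SB}$. Condition on the erasures and the seed. Then $s$ is fixed and $u_{0:k}$ is a function of $y_{0:s}$. Moreover,
$$x_k-\hat x_{k|s}=(x_k-\hat x_k)+\sum_{t=s+1}^kA^{k-t}\zeta_t .$$
These summands are centered, mutually independent and independent of $y_{0:s}$. The quadratic term is therefore at least $\operatorname{tr}(\Gamma\Sigma)+f(k-s)$, with equality for the stated input.

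The filter is linear in $(y,u)$. The sensor can send its output for zero input, and the controller adds the contribution of its own inputs. ∎

## VI. Limits on Freshness

### A. Deliveries Within a Window

For $s\le k$, set $M_0\equiv\infty$, $M_j(s,s)=0$ for $j\geq 1$, and
$$M_j(s,k+1)=\min\{M_j(s,k)+\gamma_k[j],\ M_{j-1}(s,k)\}.\tag{1}$$
Write $M=M_L$. Let $H(0)=0$ and $H(a)=\mathbb EM(0,a-1)$ for integers $a\ge1$, and interpolate linearly.

**Lemma 1.**

(a) Under any schedule, at most $M(s,k)$ distinct packets with stamps $\ge s$ are delivered by time $k$.

(b) Suppose that one packet is created at every time and each node sends its freshest packet not yet passed on. Then (a) holds with equality for all $s,k$ simultaneously.

(c) $H$ is convex, with slopes in $[0,q]$.

*Proof.* The number of distinct packets with stamps $\ge s$ that have crossed hop $j$ satisfies (1) with "$\le$". Induction gives (a).

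Under the rule in (b), these packets never wait for older ones, and node $1$ always holds one. Their counts therefore satisfy (1) exactly.

Under the same rule, the latency of the packet stamped $s$ is a fixed function of the erasures from slot $s$ onward. Let $\Lambda\in\{1,2,\dots,\infty\}$ have its law. Summing over stamps gives $H(a)=\mathbb E(a-\Lambda)_+$, which is convex and nondecreasing. The weakest hop gives $H(a)\le qa$. ∎

Let $G_m=\min\{a:M(0,a)\ge m\}$ be the time needed to move $m$ packets through an empty line. It has the law of a last-passage time [11]: the largest sum along an up-right path through an $m\times L$ array of independent geometric variables with means $1/q[j]$.

**Theorem 2 (Identical loops).** Let $f_i=f$ for all $i$. For all $N$, $L$ and $q[1],\dots,q[L]$, the minimum over age-based schedules, clairvoyant ones included, is
$$\min_\pi J(\pi)=\frac1N\sum_{m=1}^N\mathbb Ef(G_m)\in[0,\infty].$$
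One clairvoyant schedule minimizes the $m$-th smallest age for every $m$, at every time, on every sample path.

*Proof.* Put $G_m(k)=\min\{a:M(k-a,k)\ge m\}$. Since $M(k-a,k)$ is nondecreasing in $a$ and distributed as $M(0,a)$, $G_m(k)$ has the law of $G_m$. By Lemma 1(a), the $m$-th smallest age at time $k$ is at least $\min\{G_m(k),k\}$.

Now run the rule of Lemma 1(b) without assigning packets to loops. Maintain a list of the $N$ freshest delivered packets, initialized with the $N$ loops at stamp $0$. When a packet enters the list, assign it to the loop of the packet it displaces. Assign all other packets arbitrarily.

This assignment depends only on the erasures, so a clairvoyant scheduler can make it at sampling time. The list always holds one packet per loop, and Lemma 1(b) gives equality in the lower bound. Monotone convergence as $k\to\infty$ gives the cost. ∎

A causal scheduler cannot make this assignment, and sorting does not suffice for heterogeneous loops. The next bound prepares for both difficulties.

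### B. The Supply of Latency

We use the discrete Burke theorem [10]. Feed the line with Bernoulli arrivals of rate $\rho<q$, each joining node $1$ at the end of its slot, and let every nonempty node transmit. Then the queue lengths form a positive recurrent chain. In its stationary state they are independent, and the queue at hop $j$ has length at least $m\geq1$ with probability
$$\frac{\rho}{q[j]}\Big(1-\frac{q[j]-\rho}{q[j](1-\rho)}\Big)^{m-1}.\tag{2}$$
The mean total backlog and its derivative are thus
$$\beta(\rho)=\sum_j\frac{\rho(1-\rho)}{q[j]-\rho},\qquad \ell(\rho)=\beta'(\rho)=L+\sum_j\frac{q[j](1-q[j])}{(q[j]-\rho)^2}.$$
One should read $\ell(\rho)$ as the latency of a packet that yields to traffic of rate $\rho$. Define
$$\Phi(a)=\sup_{0\le\rho<q}\{\rho a-\beta(\rho)\}=\int_0^q(a-\ell(\rho))_+\,d\rho .$$

**Lemma 2.** For all $a\ge0$ and $\eta\in(0,1)$,
$$H(a)\le\Phi(a)+\eta a+\eta^{-1}\log\eta^{-1}.$$

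*Proof.* Start the Bernoulli-fed line empty at time $t_0$, and let $I(k)$ count arrivals in slots before $k$. The crossing counts obey (1) with $I$ in place of $M_0$. By induction they equal $\min_{t_0\le s\le k}\{I(s-1)+M_j(s,k)\}$. Letting $t_0\to-\infty$ gives
$$\beta(\rho)=\mathbb E\sup_{b\ge1}Y_b,$$
where $b$ is an integer and $Y_b$ is the number of arrivals in slots $-b,\dots,-1$ minus $M(1-b,0)$. Note that $\mathbb EY_b=\rho b-H(b)$.

Recursion (1) is nonexpansive in the maximum norm. Changing all erasures of one slot therefore changes $M$ by at most one. So $Y_b$ depends on at most $2b$ independent variables, each with influence at most one. The bounded-differences inequality gives $\mathbb Ee^{2\eta(Y_b-\mathbb EY_b)}\le e^{\eta^2b}$. By Jensen's inequality,
$$\mathbb E\sup_b(Y_b-\mathbb EY_b-\eta b)\le\frac1{2\eta}\log\sum_{b\ge1}e^{-\eta^2b}\le\eta^{-1}\log\eta^{-1}.$$
Hence
$$\beta(\rho)\le\sup_b\{(\rho+\eta)b-H(b)\}+\eta^{-1}\log\eta^{-1}.$$

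Let $\sigma\le q$ be the right slope of $H$ at $a$. If $\sigma\le\eta$, then $H(a)\le\eta a$. Otherwise take $\rho=\sigma-\eta$. By convexity the last supremum is at most $\sigma a-H(a)$, and rearranging proves the claim. ∎

**Lemma 3.** Let $v:[0,\infty)\to[0,\infty)$ be convex and $b$-Lipschitz, with $v(\infty)=0$. Under any schedule, let $\mathcal P_T$ be the set of packets with positive stamps delivered by time $T$, with latencies $d_P$. For all $\eta\in(0,1)$,
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{P\in\mathcal P_T}v(d_P)\le\int_0^qv(\ell(\rho))\,d\rho+\eta v(0)+b\,\eta^{-1}\log\eta^{-1}.$$

*Proof.* Fix an integer $a\ge1$. Exactly $(a-d_P)_+$ windows $[s,s+a-1]$ contain both the stamp and the delivery time of $P$. Apply Lemma 1(a) to the windows with $1\le s\le T$. At most $a$ other windows contribute, each with at most $\min(a,T)$ packets. Interpolating, for real $a\geq0$,
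$$\mathbb E\sum_P(a-d_P)_+\le TH(a)+(a+1)\min(a+1,T).$$
Write $v(d)=\int(a-d)_+\,\mu(da)$, where $\mu\ge0$ has mass at most $b$ and first moment $v(0)$. Integrate against $\mu$ and divide by $T$. The boundary term vanishes by dominated convergence, and Lemma 2 gives the result. ∎

## VII. Distributed Value-of-Information Scheduling

**Assumption 1.** For a constant $\kappa\ge1$, we have $L\le\kappa N$, $q\ge1/\kappa$, and $f_i(a)\le\kappa e^{\kappa a/N}$ for all $i$ and $a$.

The last condition holds if $\|A_i\|\le1+O(1/N)$ and $\|\Gamma_i\|\operatorname{tr}Z_i=O(1/N)$, uniformly in $i$. This is the scaling of continuous-time plants when the link speed grows in proportion to the number of loops. Unstable plants are allowed.

### A. Problem Decomposition

Give loop $i$ a level $\nu_i\ge0$. The value of one of its packets, delivered with latency $d$, is the cost that the packet can save relative to this level:
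$$\mathbf{VoI}^i(d)=\int_d^\infty(\nu_i-f_i(a))_+\,da .$$
Consider the concave program
$$\mathcal V=\sup_{\nu\in\mathbb R_+^N}\frac1N\Big[\sum_i\nu_i-\int_0^q\max_i\mathbf{VoI}^i(\ell(\rho))\,d\rho\Big].\tag{3}$$

The schedule is designed from a finite counterpart of (3). Put
$$K=\lfloor N^{1/9}\rfloor,\quad\varepsilon=\frac q{K+1},\quad\bar\tau=\lceil N/\varepsilon^2\rceil,\quad d_h=\lceil\ell(h\varepsilon)+3\varepsilon N\rceil .$$
For classes $h=1,\dots,K$ and periods $\tau=1,\dots,\bar\tau$, solve the linear program
$$\mathcal V_K=\min_{\theta\ge0}\frac1N\sum_{i,h,\tau}\frac{\theta_{ih\tau}}\tau\sum_{a=d_h}^{d_h+\tau-1}f_i(a)\tag{4}$$
subject to
$$\sum_{h,\tau}\theta_{ih\tau}=1\ \text{ for all }i,\qquad\sum_{i,\tau}\frac{\theta_{ih\tau}}\tau\le\varepsilon-2\varepsilon^2\ \text{ for all }h .$$
For large $N$ it is feasible: put all loops in class $1$ with period $\bar\tau$.

A basic optimal solution has at most $N+K$ positive entries. Hence all but at most $K$ loops receive a single pair $(h_i,\tau_i)$. Give the remaining loops the pair $(1,N)$.

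### B. Distributed Rule

The **priority protocol** has token rates $\varepsilon_1,\dots,\varepsilon_K$ with sum below $q$. All buffers start empty.

1. A sampled packet joins a FIFO entrance queue for its class at node $1$.
2. In each slot, node $1$ independently draws at most one token, of class $h$ with probability $\varepsilon_h$. The token takes the oldest waiting packet of its class, or stays blank, and joins the buffer of hop $1$.
3. Each hop sends the oldest token of the smallest class index in its buffer, and removes it on acknowledgment.

Let $\pi^\star$ be this protocol with $\varepsilon_h=\varepsilon$, where loop $i$ samples in class $h_i$ with period $\tau_i$ and an independent uniform phase.

**Theorem 3 (Optimality of distributed VoI scheduling).** Under Assumption 1, for $N\ge N_0(\kappa)$, every age-based schedule $\pi$, including centralized and clairvoyant ones, satisfies
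$$J(\pi)\ge\mathcal V-C\sqrt{\log N/N}.$$
The distributed age-based schedule $\pi^\star$ satisfies
$$J(\pi^\star)\le\mathcal V+CN^{-1/9}.$$
In particular, the value of Problem 1 is $\mathcal J_0+\mathcal V+O(N^{-1/9})$.

The proof is in Appendix B.

**Remark 1.** Each $\mathbf{VoI}^i$ is convex in the latency, whatever the plant, and so is their maximum. Spreading latencies apart is therefore beneficial. Lemma 3 shows that no schedule spreads them appreciably further than strict priorities do.

### C. Closed Forms

For $m>0$, let $g(m)$ solve $\Phi(g(m))=m$. For identical loops we may take all $\nu_i=\nu$ in (3). By Fubini's theorem, the integral in (3) then equals $\int_0^\infty(\nu-f(g(m)))_+\,dm$. The choice $\nu=f(g(N))$ is optimal, and
$$\mathcal V=\frac1N\int_0^Nf(g(m))\,dm .$$

For identical hops, with $p=1-q$, direct maximization gives $\Phi(a)=\big(\sqrt{q(a-L)}-\sqrt{pL}\big)^2$ for $a\ge L/q$. Therefore
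$$g(m)=\frac{L+m+2\sqrt{pLm}}q,\qquad\mathcal A(m,L):=\frac1m\int_0^mg=\frac1q\Big(L+\frac m2+\frac43\sqrt{pLm}\Big).$$
Integration by parts, together with $\Phi(g(m))=m$, gives
$$m\,\mathcal A(m,L)=m\,g(m)-\frac12\int_0^q(g(m)-\ell)_+^2\,d\rho=\frac12\int_0^q(g(m)^2-\ell^2)_+\,d\rho.\tag{5}$$

Let $\bar\Delta(\pi)$ denote the mean AoI, that is, $J(\pi)$ with $f_i(a)=\lfloor a\rfloor$.

**Theorem 4 (Square-root law).** Let $q[j]=q\in(0,1)$ for all $j$, $L\le\kappa N$ and $N\ge N_0(q,\kappa)$. Every schedule, age-based or not, satisfies
$$\bar\Delta\ge\mathcal A(N,L)-C\sqrt{N\log N}.$$
Some distributed age-based schedule satisfies
$$\bar\Delta\le\mathcal A(N,L)+C\sqrt N\,L^{1/6}.$$

The proof is in Appendix C. Both errors are $o(\sqrt{NL})$ when $L/\log N\to\infty$.

**Remark 2.** Suppose that capacity is imposed only on average, as in [1]. Packets then need not queue, and sampling with period $\lceil N/q\rceil$ gives mean age at most $(L+N/2)/q+1$. At $N=2L$, the true optimum exceeds this by the asymptotic factor $1+\frac23\sqrt{2p}$. The average-rate relaxation is thus not tight on long lossy lines, however many loops there are.

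## VIII. Information Constraints and Event-Triggered Sampling

The schedule $\pi^\star$ needs no end-to-end acknowledgments, and no sensor or relay needs the control inputs. If sensors do know the inputs, as in the main derivation of [1], they can trigger on their innovations.

**Theorem 5 (Event-triggered integrators).** Let the network satisfy the hypotheses of Theorem 4. Let the loops be identical and scalar, with $A=1$ and $Z>0$. Assume that the sensors know their inputs and that the controllers use the linear law of Theorem 1. Then
$$\inf_{\pi\text{ committed}}\mathcal J=\mathcal J_0+\Gamma Z\big(\mathcal A(N/3,L)+O(N^{8/9})\big).$$
This value is attained, within the stated error, by the priority protocol with threshold sampling and one threshold per class.

The proof is in Appendix D. The theorem does not cover schedules in which later noise decides whether an earlier sample is delivered. This can happen under the relay rule of [1].

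## IX. Numerical Example

Take $N=200$ identical integrators with $\Gamma Z=1$, and $L=100$ hops with $q=1/2$. The table evaluates leading-order formulas; it does not report simulations.

| Setting | Formula for $\mathcal J-\mathcal J_0$ | Value |
|---|---|---|
| Best stationary randomized policy [7] | $NL/q$ | 40000 |
| Age-based optimum | $\mathcal A(N,L)$ | 667 |
| Periodic sampling, average capacity only | $(L+N/2)/q$ | 400 |
| Committed event-triggered optimum | $\mathcal A(N/3,L)$ | 421 |

The age-based optimum uses two thirds of the line's capacity and treats identical loops differently. The highest priority has latency $200$ and period $800$. The level $\rho=1/4$ has latency $500$ and period $500$. All loops reach the same peak age $g(N)=1000$.

## X. Conclusion

Under Assumption 1, the optimal age-based LQG cost on a lossy line is asymptotically given by one concave program, and local static priorities attain it. Central coordination and knowledge of future erasures have vanishing value. Open questions include unrestricted noise-dependent schedules, interference between hops, general topologies, and the sharp error exponent in Theorem 3.

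## Appendix

Throughout, $N$ is large.

### A. Latency Under the Priority Protocol

Tokens of classes $1,\dots,h$ are unaffected by the others and together form a Bernoulli-fed line. In the stationary token system, their number $X^h$ in the hop buffers is thus a sum of independent variables with laws (2). Its mean is $\beta(\varepsilon_1+\dots+\varepsilon_h)$.

We may bound latencies using this stationary system. Indeed, couple it to the empty start with the same tokens and erasures. By induction on time, its queues of classes $1,\dots,h-1$ are in total at least as long at every hop. Class $h$ then has fewer usable slots and more tokens ahead, so its FIFO departures are no earlier. Packets sampled before time $0$ likewise only delay later ones.

**Lemma 4.** Use the parameters of Section VII-A, with $L\le\kappa N$, $q\ge1/\kappa$ and $\varepsilon_h=\varepsilon$. Suppose that sampling in class $h$ is stationary, and that the number $U_u$ of samples at $u$ consecutive times satisfies
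$$\mathbb P\big(U_u\ge(\varepsilon-\varepsilon^2/2)u\big)\le Ce^{-c\varepsilon^5u}\qquad(u\ge\varepsilon N).\tag{6}$$
Let $D_k$ be the age at time $k$ of the oldest undelivered packet of class $h$, or $0$ if there is none. Then
$$\mathbb P\big(D_k\ge\ell(h\varepsilon)+3s\big)\le C\varepsilon^{-5}e^{-c\varepsilon^5s}\qquad(s\ge\varepsilon N).$$

*Proof.* Put $t=\lceil\ell(h\varepsilon)+s\rceil$. On the event in question, some packet stamped at or before $k-t-s$ is undelivered. There are two cases.

*It received no token before slot $k-t$.* Then its entrance queue has a busy period that has lasted some $u\ge s$ slots by the end of slot $k-t-1$. During that period, samples outnumber tokens. By Hoeffding's inequality, $u$ slots contain at most $(\varepsilon-\varepsilon^2/2)u$ tokens of class $h$ with probability at most $e^{-\varepsilon^4u/2}$. Combining this with (6) and summing over $u\ge s$ gives the required bound.

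*Its token was drawn before slot $k-t$.* By FIFO order, $X^h-X^{h-1}$ exceeds the number $Y\sim\mathrm{Bin}(t,\varepsilon)$ of class-$h$ tokens drawn in the last $t$ slots. Convexity of $\beta$ gives
$$\mathbb E(X^h-X^{h-1})\le\varepsilon\,\ell(h\varepsilon)\le\mathbb EY-\varepsilon s .$$
So $X^h$ or $X^{h-1}$ deviates from its mean by at least $\varepsilon s/3$, or $Y$ falls that far below its mean.

Since $q-h\varepsilon\ge\varepsilon$, the tails (2) are at most $(1-\varepsilon)^{m-1}$. Bernstein's inequality bounds each of the first two probabilities by
$$2\exp\big(-c\min\{\varepsilon^4s^2/L,\ \varepsilon^2s\}\big)\le2e^{-c\varepsilon^5s}.$$
Also $t\le CN/\varepsilon^2+s\le Cs/\varepsilon^3$. Chernoff's bound for $Y$ therefore gives $e^{-\varepsilon s^2/(18t)}\le e^{-c\varepsilon^4s}$. ∎

We also need a Riemann-sum estimate. For nonincreasing, $b$-Lipschitz $\phi\ge0$,
$$0\le\int_0^q\phi(\ell(\rho))\,d\rho-\varepsilon\sum_{h=1}^K\phi(d_h)\le\varepsilon\phi(0)+4b\varepsilon N.\tag{7}$$
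It follows from $(K+1)\varepsilon=q$ and $0\le d_h-\ell(h\varepsilon)\le4\varepsilon N$.

### B. Proof of Theorem 3

Choose $\alpha_1=\alpha_1(\kappa)$ so that $\ell(\rho)\le\alpha_1N$ for $\rho\le q/2$, and $d_h\le\alpha_1N$ for $h\varepsilon\le q/2$. Put $\tau_0=\lceil8N/q\rceil$. By Assumption 1, all $f_i$ are bounded on $[0,\alpha_1N+\tau_0]$ by some $\alpha_2=\alpha_2(\kappa)$.

**Part 1: lower bound.** The objective in (3) vanishes at $\nu=0$, so consider only $\nu$ for which it is nonnegative. Let $\bar\nu=\max_i\nu_i$ and $v=\max_i\mathbf{VoI}^i$. Then
$$N\bar\nu\ge\tfrac q2\,v(\alpha_1N)\ge\tfrac q2\,\tau_0(\bar\nu-\alpha_2).$$
Hence $\bar\nu\le2\alpha_2$ and $v(\alpha_1N)\le CN$. It follows that $v$ is convex and $\bar\nu$-Lipschitz, with $v(0)\le CN$ and $v(\infty)=0$.

We have $f_i(a)\ge\nu_i-(\nu_i-f_i(a))_+$. A packet of latency $d$ is the controller's latest packet at each of the ages $d,d+1,\dots$ at most once. Allowing for the initial packets,
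$$\sum_i\sum_{k<T}f_i(\Delta^i_k)\ge T\sum_i\nu_i-Nv(0)-\sum_{P\in\mathcal P_T}v(d_P).\tag{8}$$
Apply Lemma 3 with $\eta=\sqrt{\log N/N}$ and take the supremum over $\nu$.

**Part 2: $\mathcal V_K\le\mathcal V+C\varepsilon$.** Put $\varepsilon'=\varepsilon-2\varepsilon^2$. Linear programming duality gives $\nu_i$ and $\lambda_h\ge0$ such that
$$N\mathcal V_K=\sum_i\nu_i-\varepsilon'\sum_h\lambda_h,\qquad\lambda_h\ge\sum_{a=d_h}^{d_h+\tau-1}(\nu_i-f_i(a))\tag{9}$$
for all $i$, $h$ and $\tau\le\bar\tau$. We may take $\nu_i\ge0$, because $f_i\ge0$.

The classes with $h\varepsilon\le q/2$ have total capacity at least $q/4$, and each has $\lambda_h\ge\tau_0(\bar\nu-\alpha_2)$. Since $\mathcal V_K\ge0$, we obtain
$$\bar\nu\le2\alpha_2,\qquad\varepsilon'\sum_h\lambda_h\le CN .$$

Let $\nu_i'=\min\{\nu_i,f_i(d_1+\bar\tau)\}$, and let $\tilde v$ be the maximum VoI at these levels. Taking $h=1$ and $\tau=\bar\tau$ in (9) gives $\nu_i-\nu_i'\le\lambda_1/\bar\tau\le C\varepsilon$.

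The positive terms $\nu_i'-f_i(a)$ with $a\ge d_h$ form an initial run of length at most $\bar\tau$. Thus (9) gives $\tilde v(d_h)\le\lambda_h$. In particular $\frac q4\tilde v(\alpha_1N)\le CN$, and so $\tilde v(0)\le CN$. By (7),
$$N\mathcal V_K\le\sum_i\nu_i'-\varepsilon'\sum_h\tilde v(d_h)+C\varepsilon N\le\sum_i\nu_i'-\int_0^q\tilde v(\ell(\rho))\,d\rho+C\varepsilon N .$$
The right side is at most $N\mathcal V+C\varepsilon N$.

**Part 3: cost of $\pi^\star$.** Rounding (4) adds at most $CK/N$ to its objective and at most $K/N\le\varepsilon^2$ to the load of class $1$. Every class therefore has sampling rate at most $\varepsilon-\varepsilon^2$.

In a given window, the sample counts of different loops are independent, and each takes at most two adjacent values. Hoeffding's inequality bounds the probability in (6) by $e^{-\varepsilon^4u^2/(2N)}\le e^{-\varepsilon^5u/2}$. So Lemma 4 applies.

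Fix a loop $i$ of class $h$. On $\{D_k<d_h\}$, its last sample taken at or before $k-d_h$ has arrived. The age of that sample is uniform on $\{d_h,\dots,d_h+\tau_i-1\}$. This event thus contributes at most the loop's term in the rounded objective.

In all cases, $\Delta_k^i\le D_k+\bar\tau$. By Assumption 1 and Lemma 4, the complementary event contributes at most
$$\kappa e^{\kappa\bar\tau/N}\sum_{x\ge d_h}e^{\kappa x/N}\,\mathbb P(D_k\ge x)\le C\varepsilon^{-10}\exp\big(C\varepsilon^{-2}-c\varepsilon^6N\big).$$
Here we used $d_h\le CN/\varepsilon^2$ and $1/N=o(\varepsilon^5)$. Since $\varepsilon^{-2}\asymp N^{2/9}$ and $\varepsilon^6N\asymp N^{1/3}$, the bound is $o(\varepsilon)$. Hence $J(\pi^\star)\le\mathcal V_K+C\varepsilon$, and Part 2 completes the proof. ∎

### C. Proof of Theorem 4

Write $g=g(N)$, so that $g\asymp N$.

**Lower bound.** Take $\nu_i=g-1$. A packet of latency $d$ has value at most $v(d)=\frac12(g-d)_+^2$, so (8) holds with this $v$. Apply Lemma 3 with $\eta=\sqrt{\log N/N}$, and then (5).

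**Upper bound.** Let $K=\lceil L^{1/3}\rceil$ and $s=\sqrt{K/N}\le1/2$. Define $\rho^*$ by $\ell(\rho^*)=g$. Then $q-\rho^*\asymp\sqrt{L/N}$. It follows that $\beta(\rho^*)\le C\sqrt{NL}$, and that $\ell'\le CN^{3/2}L^{-1/2}$ on $[0,\rho^*]$.

Split $[0,\rho^*]$ into $K$ consecutive intervals, on each of which $\ell$ increases by $b=(g-\ell(0))/K\asymp N/K$. Let $\varepsilon_h$ be the length of interval $h$, and $\bar\ell_h$ the mean of $\ell$ on it. The bound on $\ell'$ gives $1/\varepsilon_h\le CN$. The numbers $n_h=\varepsilon_h(g-\bar\ell_h)$ sum to $\Phi(g)=N$.

Run the priority protocol with token rates $\varepsilon_h$. Give class $h$ exactly $N_h=\lceil n_h\rceil$ places, and fill unused places with dummy loops. Sample its loops cyclically at times $\lceil l/r_h\rceil$, $l=1,2,\dots$, where $r_h=(1-s)\varepsilon_h$.

The entrance backlog is at most $2$ plus the supremum of a random walk with drift $-s\varepsilon_h$ and step variance at most $\varepsilon_h$. Kingman's bound (variance divided by twice the absolute drift) shows that its mean is at most $C/s$. The number $Y$ of undelivered class-$h$ packets therefore satisfies
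$$\mathbb EY\le\mathbb E(X^h-X^{h-1})+C/s=\varepsilon_h\bar\ell_h+C/s .$$

The $m$-th most recent sample has age at most $m/r_h$. By FIFO order, the controllers hold the samples with $m=Y+1,\dots,Y+N_h$. Their expected total age is at most
$$\frac{N_h}{r_h}\Big(\mathbb EY+\frac{N_h+1}2\Big)\le\frac1{1-s}\Big(\frac{\varepsilon_h}2(g^2-\bar\ell_h^2)+\frac{CN}s\Big).$$
Since $\ell$ varies by $b$ on each interval,
$$\int_0^{\rho^*}\ell^2\,d\rho-\sum_h\varepsilon_h\bar\ell_h^2\le b\int_0^{\rho^*}\ell\,d\rho=b\,\beta(\rho^*).$$
Summing over $h$ and using (5),
$$\bar\Delta\le\mathcal A(N,L)+C\big(sN+K/s+\sqrt{NL}/K\big)\le\mathcal A(N,L)+C\sqrt N\,L^{1/6}.\qquad∎$$

### D. Proof of Theorem 5

For one loop, put $\omega_k=\zeta_k/\sqrt Z$, $z_k=\sum_{t=1}^k\omega_t$ and $e_k=z_k-z_{k-\Delta_k}$. The filter error at time $k$ is independent of $\mathcal F_k$. Completing squares as in Theorem 1 shows that $\mathcal J-\mathcal J_0$ is $\Gamma Z$ times the long-run average of $\mathbb Ee_k^2$ over time and loops. Write $g=g(N/3)\asymp N$.

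**Part 1: an identity.** Call a stamp *useful* if it eventually becomes the controller's latest stamp. Let $\tilde z_k$ be the increment of $z$ since the last useful stamp $\le k$. If $s\ge1$ is useful, let $\chi_s$ be the increment since the preceding useful stamp, and let $t_s$ be its delivery time. Otherwise put $\chi_s=0$ and $t_s=\infty$. For every function $\psi$ with $\psi(0)=0$,
$$\psi(\tilde z_{k+1})+\psi(\chi_{k+1})=\psi(\tilde z_k+\omega_{k+1}).\tag{10}$$

Telescoping over the useful stamps that are undelivered at time $k$ gives
$$e_k^2=\tilde z_k^2+\sum_{1\le s\le k}\mathbf 1\{t_s>k\}\big(\chi_s^2+2\chi_s(z_k-z_s)\big).$$
For a committed schedule, $\chi_s$ and $t_s$ are $\mathcal F_s$-measurable. The cross terms thus have mean zero, and
$$\mathbb Ee_k^2=\mathbb E\tilde z_k^2+\sum_{1\le s\le k}\mathbb E[\chi_s^2;\,t_s>k].\tag{11}$$

**Part 2: lower bound.** Take $\psi(x)=gx^2-x^4/6$. Then
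$$\mathbb E\psi(x+\omega)-\psi(x)=g-x^2-\tfrac12,\qquad\psi(x)-d\,x^2\le v(d):=\tfrac32(g-d)_+^2 .$$
Sum (10) and (11) over $k<T$. A useful stamp $s\le T$ is counted $\min(t_s,T)-s$ times in (11). Hence
$$\sum_{k<T}\mathbb Ee_k^2\ge T(g-\tfrac12)-v(0)-\mathbb E\sum_{\text{useful }1\le s\le T}v\big(\min(t_s,T)-s\big).$$
Stamps with $t_s>T$ contribute at most $(g+1)v(0)$ to the last sum. Sum over the loops and apply Lemma 3 with $\eta=\sqrt{\log N/N}$. By (5) with $m=N/3$, the average error is at least $\mathcal A(N/3,L)-C\sqrt{N\log N}$.

**Part 3: construction.** Use $K$, $\varepsilon$ and $d_h$ from Section VII-A, and put $g_1=g+\alpha\varepsilon N$. For each class with $d_h\le g_1-1$, set
$$\tau_h=3(g_1-d_h),\qquad N_h=\lfloor(\varepsilon-\varepsilon^2)\tau_h\rfloor .$$
By (7), $\sum_hN_h\ge3\Phi(g_1)-C\varepsilon N$, with $C$ independent of $\alpha$ as long as $g_1\le2g$. Also $\Phi'(g)\ge\Phi(g)/g\ge c$. So a large enough constant $\alpha$ gives $\sum_hN_h\ge N$.

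Assign at most $N_h$ loops to class $h$. Each samples at time $k+1$ exactly when $(\tilde z_k+\omega_{k+1})^2\ge\tau_h$. Tokens move independently of the samples, and each class is FIFO. The schedule is therefore committed, and all its samples are useful.

The reset chain $\tilde z$ is uniformly ergodic. Each sensor starts its trigger from an independent draw of the stationary law. This alters the terms of (11) only until the first delivery, at finite total expected cost. In stationarity, (10) gives
$$\mathbb E\chi^2=1,\qquad\mathbb E\chi^4=6\,\mathbb E\tilde z^2+3 .$$
Since $|\chi|\le\sqrt{\tau_h}+|\omega|$, splitting at $|\omega|=\log N$ yields $\mathbb E\chi^4\le\tau_h+C\sqrt N\log N$.

To verify (6), sum (10) with $\psi(x)=x^2$ over a window and over the loops of the class:
$$U_u\le(\varepsilon-\varepsilon^2)u+\sum_i\frac{(\tilde z^i_0)^2-(\tilde z^i_u)^2}{\tau_h}+\sum_i\sum_{k<u}\frac{2\tilde z_k^i\omega^i_{k+1}+(\omega^i_{k+1})^2-1}{\tau_h}.$$
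The first sum has at most $N$ independent centered terms in $[-1,1]$. The second is a martingale with at most $\tau_hu$ differences, each of conditional subexponential norm at most $C/\sqrt{\tau_h}$. For $u\ge\varepsilon N$, Hoeffding's and Bernstein's inequalities show that each sum exceeds $\varepsilon^2u/4$ with probability at most $Ce^{-c\varepsilon^5u}$. So Lemma 4 applies.

**Part 4: cost.** In (11), the terms with $k-s<d_h$ total at most $d_h$. By the Cauchy–Schwarz inequality and Lemma 4, the others total at most
$$(\mathbb E\chi^4)^{1/2}\sum_{x\ge d_h}\mathbb P(D_k\ge x)^{1/2}=o(1).$$
Up to $O(\sqrt N\log N)$, a loop of class $h$ therefore has error at most $d_h+\tau_h/6=(g_1+d_h)/2$. By (7) and (5), the sum over all loops is at most
$$\tfrac32\,\varepsilon\sum_h(g_1^2-d_h^2)_++CN^{3/2}\log N\le N\mathcal A(N/3,L)+C\varepsilon N^2 .$$
Dividing by $N$ completes the proof. ∎

## References

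[1] P. Ugo Abara and S. Hirche, "Distributed value of information in feedback control over multi-hop networks," arXiv:2107.07822, 2021.

[2] O. Ayan, M. Vilgelm, M. Klügel, S. Hirche and W. Kellerer, "Age-of-information vs. value-of-information scheduling for cellular networked control systems," *Proc. ICCPS*, 2019.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[4] A. Maatouk, S. Kriouile, M. Assaad and A. Ephremides, "On the optimality of the Whittle's index policy for minimizing the age of information," *IEEE Trans. Wireless Commun.*, 2021.

[5] Y. Sun and S. Kompella, "Age-optimal multi-flow status updating with errors: A sample-path approach," arXiv:2310.00243, 2023.

[6] A. M. Bedewy, Y. Sun and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, 2019.

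[7] V. Tripathi, R. Talak and E. Modiano, "Information freshness in multi-hop wireless networks," arXiv:2111.09217, 2021.

[8] E. Domanovitz, T. Philosof and A. Khina, "The information velocity of packet-erasure links," *Proc. IEEE INFOCOM*, 2022.

[9] K.-C. Chen and I-H. Wang, "On the information velocity over a tandem of erasure channels," arXiv:2604.13588, 2026.

[10] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, 1976.

[11] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, 1991.

[12] T. Seppäläinen, "Exact limiting shape for a simplified model of first-passage percolation on the plane," *Ann. Probab.*, 1998.

[13] K. Johansson, "Shape fluctuations and random matrices," *Commun. Math. Phys.*, 2000.

[14] F. Baccelli, A. Borovkov and J. Mairesse, "Asymptotic results on infinite tandem queueing networks," *Probab. Theory Relat. Fields*, 2000.

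[15] J. B. Martin, "Batch queues, reversibility and first-passage percolation," *Queueing Syst.*, 2009.

[16] P. A. Ferrari and J. B. Martin, "Stationary distributions of multi-type totally asymmetric exclusion processes," *Ann. Probab.*, 2007.

[17] V. Gupta, A. F. Dana, J. P. Hespanha, R. M. Murray and B. Hassibi, "Data transmission over networks for estimation and control," *IEEE Trans. Autom. Control*, 2009.

[18] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[19] Y. Sun, Y. Polyanskiy and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, 2020.
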